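# Worst-Case Lattice Hardness of Decoding Regular Ring-Linear LDPC Codes of Growing Degree over Large-Alphabet Lee Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under message passing, regular low-density parity-check (LDPC) codes over $\mathbb Z/q\mathbb Z$ with random unit labels stay below the Shannon limit of the Lee channel. We show that for large degrees and moduli every efficient decoder leaves such a gap, provided standard lattice problems are hard in the worst case for quantum computers. The results hold at any fixed design rate $R$, on every regular Tanner graph, and for both the memoryless and the constant Lee weight channel.

Let $n$ be the length, $d$ the check degree, $\delta$ the normalized Lee weight of the error, and $q$ a power of a prime $p$. If $d,\delta,p\ge n^{\Omega(1)}$ and $q\le n^{O(1)}$, a polynomial-time decoder yields a polynomial-time quantum algorithm for the lattice problems GapSVP and SIVP with polynomial approximation factors. If $d/\ln n\to\infty$, $p\to\infty$, $q\le d^{O(1)}$ and $\delta\ge d^2$, it yields a subexponential one. This degree condition is best possible for a statement about all graphs. In both regimes, for prime $q$, maximum likelihood decoding succeeds up to $\delta=q^{1-R-\varepsilon}$. We also obtain a worst-case to average-case reduction for Lee syndrome decoding with polynomially large prime modulus and noise. Fixed degrees and fixed primes are not covered by the hardness results.

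## I. Introduction

The Lee metric goes back to [1], and channels matched to it were studied in [2]. It is now also a candidate metric for code-based cryptography, supported by the NP-hardness of its syndrome decoding problem [3]. LDPC codes over integer residue rings, with units as edge labels, were developed in [4].

Bariffi, Bartz, Liva and Rosenthal [5] examined the regular ensembles on a memoryless Lee channel and on a channel adding an error of constant Lee weight. They compared belief propagation and symbol message passing with random coding bounds. Both decoders stay below the Shannon limit, and the belief propagation threshold drops when the degrees rise from $(3,6)$ to $(4,8)$. It is natural to ask whether a better decoder, or a better regular graph, can close this gap.

For large degrees and moduli we answer this negatively, under a worst-case assumption. Fix the design rate $R$ and any regular Tanner graph whose check degree $d$ grows faster than $\ln n$. We first show that, for large prime $q\le n^{O(1)}$, random labels achieve the Shannon exponent: maximum likelihood (ML) decoding tolerates normalized Lee weight $\delta=q^{1-R-\varepsilon}$.

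We then show that a decoder for this graph solves Learning with Errors (LWE) in dimension up to $\Theta(\min(d,\delta^2))$. By Regev's theorem [6], it therefore solves worst-case lattice problems on a quantum computer. Suppose that $d$ and the prime $q$ are polynomial in $n$, and that these lattice problems are hard. Then no polynomial-time decoder reaches $\delta=q^{\varepsilon}$ for any fixed $\varepsilon>0$. Under exponential hardness, and for $q\le d^{O(1)}$ and $\delta\ge d^2$, the obstruction persists at all superlogarithmic degrees. The graph is arbitrary, so the results cover optimized regular graphs as well as the unstructured ensemble of [5].

The NP-hardness results for decoding [3], [7] and for the minimum distance of regular LDPC codes [8] concern specially built instances. Lee decoding is related to lattices in [9], with the aim of attacking cryptosystems. The closest reductions are those of Jain, Lin and Saha [10] and of Bangachev, Bresler, Tiegel and Vaikuntanathan [11]. They prove hardness of sparse noisy equations, which corresponds to a sparse *generator* matrix. To our knowledge, no worst-case to average-case reduction has been published for decoding the regular LDPC ensembles.

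Several ingredients have precedents. Solving for coefficients on a prescribed support is used in [10], and equipping a given code with sparse checks underlies fast correlation attacks [12]. Christ and Gunn [13] show that a small random subcode of a random binary LDPC code is statistically uniform. Known reductions to uniform errors [14], [15] lose a factor that grows with the number of samples. We avoid such a loss by letting the reduction know some error symbols, in the spirit of the errorless samples of [16]. Our counting lemma is a simple form of Sapozhenko's container method [17]. Capacity results for ML decoding on *random* graphs appear in [18].

Section II collects the background. Section III proves error and rank bounds for an arbitrary regular graph. Section IV contains the reduction, and Section V derives its consequences for decoding complexity. Section VI concludes.

## II. Preliminaries

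We write $\mathbb Z_q=\mathbb Z/q\mathbb Z$, where $q$ is a power of a prime $p$. Logarithms are natural, and distances between distributions are total variation distances.

Asymptotic statements refer to a sequence of parameters with $n\to\infty$. The parameters and the graph are given to all algorithms as advice. Conclusions about lattices hold for the corresponding sequence of dimensions.

### A. The Lee Metric and Lee Channels

The Lee weight of $a\in\{0,\dots,q-1\}$ is $\operatorname{wt}(a)=\min(a,q-a)$, extended additively to vectors. Let $\delta_q\le q/4$ be the mean weight of a uniform symbol. Throughout, $0<\delta<\delta_q$. The Boltzmann distribution is
$$B_\delta(a)=\frac{\mathrm e^{-\beta\operatorname{wt}(a)}}{Z(\beta)},$$
where $\beta>0$ is chosen to make the mean weight $\delta$. Its entropy is $H_\delta=\ln Z(\beta)+\beta\delta$. Comparison with a geometric distribution and a sign gives $H_\delta\le\ln(2\mathrm e(\delta+1))$.

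The *memoryless Lee channel* adds independent symbols with law $B_\delta$. The *constant Lee weight channel*, defined when $\delta n$ is an integer, adds a uniform vector of weight $\delta n$. The Shannon limit at rate $R$ is given by $H_\delta=(1-R)\ln q$.

**Lemma II.1.** *The following hold.*

1. *$\beta\le1/\delta$.*
2. *$\big(\sum_a\sqrt{B_\delta(a)}\big)^2\le4\mathrm e^{H_\delta}$.*
3. *The error of the constant Lee weight channel is that of the memoryless channel conditioned on an event of probability at least $(nq)^{-3}$.*

*Proof.* 1) The law on $\mathbb Z$ proportional to $\mathrm e^{-\beta|a|}$ has mean absolute value $1/\sinh\beta\le1/\beta$. The law of the Lee weight under $B_\delta$ has a nonincreasing likelihood ratio with respect to the law of this absolute value. Its mean is therefore no larger.

2) By part 1, $-(\ln Z)'(\beta)\le1/\beta$ for all $\beta>0$, so $Z(\beta/2)\le2Z(\beta)$. The left side equals $Z(\beta/2)^2/Z(\beta)\le4Z(\beta)\le4\mathrm e^{H_\delta}$.

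3) Let $W\in\{0,\dots,N\}$ be the total weight, where $N=n\lfloor q/2\rfloor$, and put $t=\delta n$. Given $W=t$, the error is uniform. The weight of one symbol has a log-concave law. Hence the law of $W$ is log-concave, and so unimodal.

A mode has probability at least $1/(N+1)$, so we are done if $t$ is a mode. If a mode exceeds $t$, then $\mathbb EW=t$ gives
$$\frac1{N+1}\le\mathbb E[W-t]^+=\mathbb E[t-W]^+\le N^2\,\mathbb P(W=t).$$
The remaining case is symmetric. ∎

### B. LDPC Codes with Random Unit Labels

Let $\Gamma$ be a simple bipartite graph with $n$ variable nodes of degree $d_v$ and $m$ check nodes of degree $d$. The design rate $R=1-m/n=1-d_v/d\in(0,1)$ is fixed throughout. We write $\mathcal N(F)$ for the set of neighbors of a node set $F$, and $S_i$ for the set of neighbors of check $i$.

The ensemble $\mathscr C(\Gamma,q)$ places independent uniform units of $\mathbb Z_q$ on the edges. This gives an $m\times n$ matrix $\mathbf H$, and the code is its kernel.

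A *decoder* receives $\mathbf H$ and $\mathbf y=\mathbf x+\mathbf e$ and must return $\mathbf x$. Its success probability is averaged over $\mathbf H$, a uniform codeword $\mathbf x$, the error $\mathbf e$, and its own randomness.

### C. Lattice Problems and Learning with Errors

For a lattice of dimension $k$, GapSVP asks to approximate the length of a shortest nonzero vector. SIVP asks for $k$ linearly independent lattice vectors whose maximal length is approximately minimal. For polynomial approximation factors, both are commonly conjectured to need quantum time $2^{\Omega(k)}$ in the worst case.

An *LWE sample* with secret $\mathbf s\in\mathbb Z_q^k$ and noise law $\chi$ is a pair $(\mathbf a,\mathbf a\cdot\mathbf s+z)$, where $\mathbf a$ is uniform and $z\sim\chi$ is independent of it. Let $\chi_k$ be the law of a centered Gaussian of variance $k$, rounded to the nearest integer.

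**Theorem II.2** (Regev [6, Theorem 1.1], with $\alpha=\sqrt{2\pi k}/q$). *Let $3\sqrt k\le q\le k^{O(1)}$. Suppose an algorithm with running time $T$ finds every secret from $k^{O(1)}$ samples with noise $\chi_k$, with probability $1-\mathrm e^{-\Omega(k)}$. Then a quantum algorithm solves GapSVP and SIVP on every $k$-dimensional lattice within a factor $\widetilde O(q\sqrt k)$. Its running time is $T$ times a polynomial in the input length.*

## III. Finite-Length Bounds for an Arbitrary Regular Graph

An arbitrary regular graph may expand poorly, and it has too many connected sets for a direct union bound at all the moduli we consider. We therefore group these sets by small cores.

### A. Counting Connected Sets

Consider a bipartite graph with sides $X,Y$ and maximal degree at most $d$, where $d\ge2$. Suppose nodes of $X$ have degree at least $a$, and nodes of $Y$ have degree at most $b$. A subset of $X$ is *connected* if it is connected under the relation of sharing a neighbor.

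Fix $\lambda$ with $18\ln d\le\lambda<a$. For $F\subseteq X$, let $\overline F$ be the set of nodes of $X$ with fewer than $\lambda$ neighbors outside $\mathcal N(F)$. Counting edges between $\overline F$ and $\mathcal N(F)$ gives
$$|\overline F|\le\frac{b}{a-\lambda}\,|\mathcal N(F)|.\tag{1}$$

**Lemma III.1.** *There is a family $\mathcal F$ of subsets of $X$ such that every nonempty connected $T\subseteq X$ satisfies $F\subseteq T\subseteq\overline F$ for some $F\in\mathcal F$, and*
$$\sum_{F\in\mathcal F}\mathrm e^{-|\mathcal N(F)|}\le|X|\,\mathrm e^{-a/2}.$$

*Proof.* Join two nodes of $X$ if their distance is at most four. This auxiliary graph has maximal degree at most $d^4$. Let $\mathcal F$ consist of the nonempty sets $F$ that are connected in it and satisfy $|\mathcal N(F)|\ge\lambda|F|$.

Given $T$, start with any singleton $F\subseteq T$. Suppose $T\not\subseteq\overline F$. Since $T$ is connected, some $x\in T\setminus\overline F$ shares a neighbor with some $x'\in T\cap\overline F$. As $a>\lambda$, the node $x'$ has a neighbor in $\mathcal N(F)$. Thus $x$ is within distance four of $F$. Adding $x$ enlarges $\mathcal N(F)$ by at least $\lambda$, so the new set is again in $\mathcal F$. Repeat until $T\subseteq\overline F$.

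A member of $\mathcal F$ of size $j$ is traced by a walk of length $2(j-1)$ in the auxiliary graph. There are therefore at most $|X|d^{8j}$ of them. Each satisfies $|\mathcal N(F)|\ge(a+\lambda j)/2$. The sum is thus at most $|X|\mathrm e^{-a/2}\sum_{j\ge1}d^{-j}\le|X|\mathrm e^{-a/2}$. ∎

### B. Error Probability under ML Decoding

**Theorem III.2.** *Let $0<\varepsilon<1-R$. Let $q$ be prime,and let $d$ and $q$ be large enough in terms of $R$ and $\varepsilon$. Suppose $H_\delta\le(1-R-\varepsilon)\ln q$. For every $\Gamma$, the average ML block error probability of $\mathscr C(\Gamma,q)$ is at most $n\mathrm e^{-d_v/2}$ on the memoryless Lee channel. On the constant Lee weight channel it is at most $(nq)^3n\mathrm e^{-d_v/2}$.*

*Proof.* It suffices to treat minimum distance decoding, with ties counted as errors. An error requires a nonzero codeword $\mathbf x$ with $\operatorname{wt}(\mathbf e-\mathbf x)\le\operatorname{wt}(\mathbf e)$. The restrictions of $\mathbf x$ to the connected components of its support are codewords, and one of them satisfies the same inequality. We may therefore assume that the support is connected.

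Apply Lemma III.1 to the variable nodes, with $a=d_v$, $b=d$ and $\lambda=\varepsilon d_v$. Fix $F\in\mathcal F$ and a vector $\mathbf x$ with $F\subseteq\operatorname{supp}\mathbf x\subseteq\overline F$. The checks in $\mathcal N(F)$ are satisfied independently, each with probability at most $1/(q-1)$.

Write $B$ for the product law on the coordinates in $\overline F$. By Lemma II.1,
$$\sum_{\operatorname{supp}\mathbf x\subseteq\overline F}\mathbb P\big(\operatorname{wt}(\mathbf e-\mathbf x)\le\operatorname{wt}(\mathbf e)\big)\le\sum_{\mathbf e,\mathbf e'\in\mathbb Z_q^{\overline F}}\sqrt{B(\mathbf e)B(\mathbf e')}\le\big(4q^{1-R-\varepsilon}\big)^{|\overline F|}.$$
By (1), the contribution of $F$ to the union bound is at most
$$\left(\frac{(4q^{1-R-\varepsilon})^{1/((1-\varepsilon)(1-R))}}{q-1}\right)^{|\mathcal N(F)|}.$$
Since $(1-\varepsilon)(1-R)>1-R-\varepsilon$, this is at most $\mathrm e^{-|\mathcal N(F)|}$ for large $q$. Summing over $\mathcal F$ proves the first bound. Part 3 of Lemma II.1 gives the second. ∎

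In particular, suppose $d/\ln n\to\infty$ and the prime $q\le n^{O(1)}$ tends to infinity. Then ML decoding is reliable for $\delta\le q^\theta$, for any fixed $\theta<1-R$.

### C. Rank after Deleting Columns

**Lemma III.3.** *Let $d$ and $p$ be large enough in terms of $R$. Let $W$ be a set of variable nodes with $|S_i\cap W|\le Rd/2$ for all $i$. Except with probability $m\mathrm e^{-d/4}$, the columns of $\mathbf H$ outside $W$ generate $\mathbb Z_q^m$.*

*Proof.* It suffices to show that these columns have rank $m$ modulo $p$. Otherwise they have a nonzero left null vector over $\mathbb F_p$. By passing to a component, we may take its support to be connected in $\Gamma-W$.

Apply Lemma III.1 to the check nodes of $\Gamma-W$, with $a=(1-R/2)d$, $b=(1-R)d$ and $\lambda=Rd/4$. By (1),
$$|\overline F|\le\frac{1-R}{1-3R/4}|\mathcal N(F)|\le(1-R/4)|\mathcal N(F)|.$$
A fixed vector whose support contains $F$ annihilates the columns in $\mathcal N(F)$ with probability at most $(p-1)^{-|\mathcal N(F)|}$. There are $p^{|\overline F|}$ vectors supported in $\overline F$. For large $p$, the product of these two numbers is at most $\mathrm e^{-|\mathcal N(F)|}$. Sum over $\mathcal F$ and use $a\ge d/2$. ∎

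## IV. Embedding Learning with Errors into the Ensemble

We turn LWE samples into a noisy codeword in two steps. The first produces exactly the Boltzmann law, at the price of using no sample in a small set of positions. The second chooses labels under which the noiseless samples form a codeword.

### A. Transformation of the Noise

**Lemma IV.1.** *Let $0<\eta<1$, and suppose $z\sim\chi$ satisfies $\mathbb E\,\mathrm e^{\operatorname{wt}(z)/\delta}\le1+\eta$. Then there is a probability distribution $\nu$ on $\mathbb Z_q$ with*
$$B_\delta=(1-\eta)(\chi*B_\delta)+\eta\nu.$$

*Proof.* The triangle inequality and $\beta\le1/\delta$ give $B_\delta(a-z)\le\mathrm e^{\operatorname{wt}(z)/\delta}B_\delta(a)$. Hence $(1-\eta)(\chi*B_\delta)\le(1-\eta^2)B_\delta$ pointwise. The difference $B_\delta-(1-\eta)(\chi*B_\delta)$ is therefore nonnegative, and its mass is $\eta$. ∎

### B. Choice of the Edge Labels

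Call a set $K$ of variable nodes *admissible* if $|S_i\cap K|\le Rd/4$ for all $i$.

**Lemma IV.2.** *Let $d$ and $p$ be large enough in terms of $R$. Let $1\le k\le Rd/16$, and let $K$ be admissible. Let $\mathbf G\in\mathbb Z_q^{n\times k}$ have zero rows on $K$ and independent uniform rows elsewhere.*

*There is an algorithm with running time $(nq)^{O(1)}\mathrm e^{2k/p}$ which, given $\mathbf G$, either fails or outputs a unit labeling $\mathbf H$ of $\Gamma$ with $\mathbf{HG}=\mathbf0$. It fails whenever $\mathbf G$ has rank less than $k$ modulo $p$. Its output distribution, including failure, is within $4n^2\mathrm e^{-Rd/8}$ of $\mathscr C(\Gamma,q)$.*

*Proof.* Denote the rows of $\mathbf G$ by $\mathbf g_j$. The algorithm treats each check $i$ independently, as follows.

1. Find $k$ positions in $S_i$ whose rows are linearly independent modulo $p$. Fail if there are none.
2. Put uniform units on the other $d-k$ positions. Solve $\sum_{j\in S_i}h_{ij}\mathbf g_j=\mathbf0$ for the remaining $k$ labels.
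3. Accept if these are units. Otherwise repeat step 2, and fail after $\lceil2d\,\mathrm e^{2k/p}\rceil$ trials.

Given acceptance, the row is uniform among the solutions in units.

*Number of solutions.* For $\boldsymbol\xi\in\mathbb F_p^k$, let $w_i(\boldsymbol\xi)$ count the $j\in S_i$ with $\mathbf g_j\cdot\boldsymbol\xi\ne0$ modulo $p$. Put
$$\Phi_i=\sum_{\boldsymbol\xi\ne\mathbf0}(p-1)^{-w_i(\boldsymbol\xi)},\qquad\Phi=\sum_{i=1}^m\Phi_i.$$
A nontrivial additive character of $\mathbb F_p$ has mean $-1/(p-1)$ on the nonzero elements. By Fourier inversion, uniform unit labels satisfy check $i$'s equation modulo $p$ with probability
$$p^{-k}\sum_{\boldsymbol\xi}\Big(\frac{-1}{p-1}\Big)^{w_i(\boldsymbol\xi)}=p^{-k}(1+\varepsilon_i),\qquad|\varepsilon_i|\le\Phi_i.$$

Suppose $\Phi_i\le1/2$. Then $w_i(\boldsymbol\xi)>0$ for all $\boldsymbol\xi\ne\mathbf0$, so step 1 succeeds. For a uniform lift of a solution modulo $p$, the sum $\sum_jh_{ij}\mathbf g_j$ is then uniform on $p\mathbb Z_q^k$. The number of solutions in units is therefore $\varphi(q)^dq^{-k}(1+\varepsilon_i)$, where $\varphi(q)=q(1-1/p)$.

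Each trial accepts with probability $(1-1/p)^k(1+\varepsilon_i)\ge\mathrm e^{-2k/p}/2$. Thus the check fails with probability at most $\mathrm e^{-d}$.

*Comparison with the ensemble.* Let $Q(\mathbf G,\mathbf H)$ be the joint law of input and output. Let $P(\mathbf G)$ be the law of the input, and let $P(\mathbf H)=\varphi(q)^{-md}$. If $\mathbf{HG}=\mathbf0$ and $\Phi\le1/2$, then
$$Q(\mathbf G,\mathbf H)\ge P(\mathbf G)P(\mathbf H)\,q^{km}\prod_{i=1}^m\frac{1-\mathrm e^{-d}}{1+\Phi_i}.\tag{2}$$

Define a second law $\pi$ by first drawing $\mathbf H$ from $\mathscr C(\Gamma,q)$. Then draw the columns of $\mathbf G$ as independent uniform codewords vanishing on $K$. The kernel of a homomorphism into $\mathbb Z_q^m$ has index at most $q^m$, so
$$\pi(\mathbf G,\mathbf H)\le P(\mathbf G)P(\mathbf H)\,q^{km}.\tag{3}$$
From (2) and (3) we get $Q\ge(1-m\mathrm e^{-d}-2\Phi)\,\pi$. This also holds trivially when $\Phi>1/2$. Consequently the distance between $Q$ and $\pi$ is
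$$\sum[\pi-Q]^+\le\mathbb E_\pi\min\big(1,\;m\mathrm e^{-d}+2\Phi\big).\tag{4}$$

*Estimate of $\Phi$ under $\pi$.* For each $i$ fix a set $T_i\subseteq S_i\setminus K$ of size $\ell=\lfloor Rd/4\rfloor$. For large $d$ we have $\ell\ge Rd/8\ge2k$. Apply Lemma III.3 to each of the sets $K\cup T_i$. Except with probability $m^2\mathrm e^{-d/4}$, the columns outside $K\cup T_i$ generate $\mathbb Z_q^m$ for every $i$.

For such $\mathbf H$, any assignment on $T_i$ extends to a codeword vanishing on $K$. The rows $\mathbf g_j$ with $j\in T_i$ are then independent and uniform. For $p\ge30$ this gives
$$\mathbb E_\pi[\Phi_i\mid\mathbf H]\le p^k\Big(\frac1p+\frac{p-1}{p}\cdot\frac1{p-1}\Big)^{\ell}\le\Big(\frac2{\sqrt p}\Big)^\ell\le\mathrm e^{-Rd/8}.$$
Hence (4) is at most $m^2\mathrm e^{-d/4}+m\mathrm e^{-d}+2m\mathrm e^{-Rd/8}\le4n^2\mathrm e^{-Rd/8}$. ∎

### C. The Reduction

**Theorem IV.3.** *Let $d$ and $p$ be large enough in terms of $R$, and let $1\le k\le Rd/16$. Let $\chi$ be a known noise law with*
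$$\mathbb E_{z\sim\chi}\,\mathrm e^{\operatorname{wt}(z)/\delta}\le1+R/8.\tag{5}$$
*Put $\tau=n^2\mathrm e^{-Rd/24}$. For every $\Gamma$, an algorithm with running time $(nq)^{O(1)}\mathrm e^{2k/p}$ maps $n$ pairs $(\mathbf a_j,b_j)\in\mathbb Z_q^k\times\mathbb Z_q$ to a pair $(\mathbf H,\mathbf y)$, or fails. It has the following properties.*

1. *Suppose the pairs are independent LWE samples with noise $\chi$ and any fixed secret $\mathbf s$. Then $\mathbf y=\mathbf x+\mathbf e$, where $(\mathbf H,\mathbf x,\mathbf e)$ is within $\tau$ of a transmission with $\mathscr C(\Gamma,q)$ over the memoryless Lee channel. Given $\mathbf x$, the algorithm can compute $\mathbf s$.*
2. *Suppose the pairs are independent and uniform. Then $(\mathbf H,\mathbf y)$ is within $\tau$ of a matrix from $\mathscr C(\Gamma,q)$ and an independent uniform word.*

*Proof.* Let $\eta=R/8$, and take $\nu$ from Lemma IV.1. Put each position into a set $K$ independently with probability $\eta$. By the Chernoff bound, $K$ is admissible except with probability $m\mathrm e^{-Rd/24}$. Fail if it is not. Define
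$$(\mathbf g_j,y'_j)=\begin{cases}(\mathbf a_j,\;b_j+f_j),\quad f_j\sim B_\delta,&j\notin K,\\(\mathbf0,\;f_j),\quad f_j\sim\nu,&j\in K,\end{cases}$$
with independent $f_j$. Obtain $\mathbf H$ from Lemma IV.2. Draw a uniform codeword $\mathbf x_0$, and output $\mathbf H$ and $\mathbf y=\mathbf y'+\mathbf x_0$.

In case 1 we have $\mathbf y'=\mathbf{Gs}+\mathbf e$. By Lemma IV.1, the entries of $\mathbf e$ are independent with law exactly $B_\delta$. Given $K$, the vector $\mathbf e$ is independent of $(\mathbf G,\mathbf H)$. For every admissible $K$, the conditional law of $\mathbf H$ is within $4n^2\mathrm e^{-Rd/8}$ of the ensemble. So $(\mathbf H,\mathbf e)$ is within
$$m\mathrm e^{-Rd/24}+4n^2\mathrm e^{-Rd/8}\tag{6}$$
of the required product law.

Since $\mathbf{HG}=\mathbf0$, the word $\mathbf x=\mathbf{Gs}+\mathbf x_0$ is a uniform codeword given $(\mathbf H,\mathbf e)$. Since $\mathbf G$ has rank $k$ modulo $p$, the equation $\mathbf{Gs}=\mathbf x-\mathbf x_0$ determines $\mathbf s$.

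In case 2, the entries of $\mathbf y'$ outside $K$ are uniform and independent of $(\mathbf G,\mathbf H)$. If the columns of $\mathbf H$ outside $K$ generate $\mathbb Z_q^m$, then $\mathbf{Hy}'$ is uniform, and hence so is $\mathbf y$. By Lemma III.3, this condition adds at most $m\mathrm e^{-d/4}$ to (6).

Sampling with polynomially many bits of precision adds at most $\mathrm e^{-d}$. For large $d$, the total is at most $\tau$ in both cases. ∎

Part 3 of Lemma II.1 lets us treat the two channels together.

**Corollary IV.4.** *Under the hypotheses of Theorem IV.3, suppose a decoder for $\mathscr C(\Gamma,q)$ succeeds with probability $\rho$ on either Lee channel. Then one call to it finds any LWE secret from $n$ samples with probability at least $\rho(nq)^{-3}-\tau$.*

## V. Decoding Complexity over the Lee Channels

To raise the success probability by repetition, we need to recognize the correct secret. Put
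$$M=\lceil100k\ln q\rceil,\qquad L=2M\sqrt k.$$

**Lemma V.1.** *Let $q\ge24\sqrt k$, and take $M$ LWE samples with integer noise $z_1,\dots,z_M\sim\chi_k$. With probability $1-\mathrm e^{-\Omega(k)}$, we have $\sum_j|z_j|\le L$, and the secret is the only $\mathbf s'$ with*
$$\sum_j\operatorname{wt}(b_j-\mathbf a_j\cdot\mathbf s')\le Mq/12.$$

*Proof.* Rounding at most doubles an absolute value, so $|z_j|\le2\sqrt k\,|N_j|$ with independent standard Gaussians $N_j$. As $\mathbb E|N_j|<1$, the Chernoff bound gives the first claim. The secret then passes the test, because $L\le Mq/12$.

Let $\mathbf s'\ne\mathbf s$. Given the noise, the residuals $b_j-\mathbf a_j\cdot\mathbf s'$ are independent and uniform on cosets of a nonzero subgroup. That subgroup contains an element $u$ of weight at least $q/3$. Since $\operatorname{wt}(a)+\operatorname{wt}(a+u)\ge q/3$, each residual has mean weight at least $q/6$. By Hoeffding's inequality, $\mathbf s'$ passes with probability at most $\mathrm e^{-M/18}\le q^{-5k}$. Sum over all $\mathbf s'$. ∎

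### A. Polynomial Degrees

**Theorem V.2.** *There is $c=c(R)>0$ with the following property. Fix $\gamma>0$, and suppose $\min(d,\delta,p)\ge n^\gamma$ and $q\le n^{O(1)}$. Suppose that, for some sequence of regular graphs, a polynomial-time decoder for $\mathscr C(\Gamma,q)$ succeeds with probability $n^{-O(1)}$ on either Lee channel.*

*Then a polynomial-time quantum algorithm solves GapSVP and SIVP within a factor $\widetilde O(q\sqrt k)$ on every lattice of dimension $k=\lfloor c\min(d,\delta^2,p)\rfloor$.*

*Proof.* For $z\sim\chi_k$ and a standard Gaussian $N$,
$$\mathbb E\,\mathrm e^{\operatorname{wt}(z)/\delta}\le\mathbb E\,\mathrm e^{2\sqrt c\,|N|}.$$
Choose $c\le\min(R/16,1/36)$ small enough that (5) holds. Then $q>4\delta\ge24\sqrt k$. Both $n$ and $q$ are polynomial in $k$, the factor $\mathrm e^{2k/p}$ is bounded, and $\tau=n^{-\omega(1)}$.

Corollary IV.4 thus finds the secret in polynomial time with probability at least some $\rho'=k^{-O(1)}$. Repeat it $\lceil k/\rho'\rceil$ times on fresh samples, and select the answer by Lemma V.1. This succeeds with probability $1-\mathrm e^{-\Omega(k)}$, so Theorem II.2 applies. ∎

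**Example V.3.** Take $R=1/2$, $d\approx\sqrt n$ and a prime $q\approx n^4$. On every regular graph, ML decoding is reliable at $\delta=n^{1.9}$. If the lattice problems are hard, no regular graph of this degree admits a polynomial-time decoder even at $\delta=n^{0.01}$.

**Remark V.4.** By part 2 of Theorem IV.3, a test that distinguishes outputs of the memoryless channel from uniform words also distinguishes LWE samples from uniform pairs. For prime $q\le k^{O(1)}$, this suffices to find the secret [6, Section 4]. For such $q$, the conclusion of Theorem V.2 therefore follows already from a polynomial-time test with inverse-polynomial advantage.

### B. Superlogarithmic Degrees

When $d$ is close to $\ln n$, the reduction needs more than polynomially many samples in $k$. We generate them from few samples by random combinations, following Lyubashevsky [19]. The new noise law is unknown, but there are few enough candidates to try them all.

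**Theorem V.5.** *Suppose $d/\ln n\to\infty$, $p\to\infty$, $q\le d^{O(1)}$ and $\delta\ge d^2$. Suppose that, for some sequence of regular graphs, a decoder for $\mathscr C(\Gamma,q)$ runs in time $2^{o(d)}$ and succeeds with probability $2^{-o(d)}$ on either Lee channel.*

*Then a quantum algorithm with running time $2^{o(k)}$ solves GapSVP and SIVP within polynomial factors on every lattice of dimension $k=\lfloor Rd/16\rfloor$.*

Since $n=2^{o(d)}$, this applies to every polynomial-time decoder with inverse-polynomial success probability.

*Proof.* Take $M$ samples with noise $\chi_k$, written as $(\mathbf A,\mathbf b=\mathbf{As}+\mathbf z)$. The conclusions of Lemma V.1 fail with probability $\mathrm e^{-\Omega(k)}$. Fix any $\mathbf z$ with $\sum_j|z_j|\le L$. For uniform $\mathbf u\in\{\pm1\}^M$, form the pair
$$(\mathbf{uA},\;\mathbf u\cdot\mathbf b)=(\mathbf{uA},\;\mathbf{uAs}+\mathbf u\cdot\mathbf z).\tag{7}$$

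We use the leftover hash lemma in the following form [20]. Let $\mathbf u$ be uniform on $2^M$ points, let $f(\mathbf u)$ take at most $J$ values, and let $h$ be a random universal hash into a set of size $D$. On average over $h$, the pair $(h(\mathbf u),f(\mathbf u))$ is within $\sqrt{JD2^{-M}}$ of an independent uniform element paired with $f(\mathbf u)$.

The hash $\mathbf u\mapsto\mathbf{uA}$ is universal because $2$ is a unit. The integer $\mathbf u\cdot\mathbf z$ takes at most $2L+1$ values. So the average distance of (7) from an LWE sample is at most
$$\sqrt{(2L+1)q^k2^{-M}}\le q^{-30k}.$$
The noise law $\chi$ of that sample is the law of $\mathbf u\cdot\mathbf z$. By Markov's inequality, the distance is at most $q^{-15k}$ except with probability $q^{-15k}$ over $\mathbf A$. For such $\mathbf A$, any $n$ independent copies of (7) are within $nq^{-15k}$ of independent LWE samples.

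The law $\chi$ is supported on $[-L,L]$, and $L=O(k^{3/2}\ln k)=o(\delta)$. Hence (5) holds for large $k$. Moreover, $\chi$ depends only on the multiset of the nonzero $|z_j|$, which is a partition of an integer at most $L$. There are $\mathrm e^{O(\sqrt L)}=2^{o(k)}$ such partitions.

For each partition, compute the corresponding law and run the algorithm of Corollary IV.4 on copies of (7). With the correct partition, a run succeeds with probability at least
$$\rho'=\rho(nq)^{-3}-\tau-nq^{-15k}=2^{-o(k)}.$$
Make $\lceil k/\rho'\rceil$ independent runs per partition, and select the answer by Lemma V.1. As $p\to\infty$, each run takes time $2^{o(k)}$. We have solved LWE from $M=k^{O(1)}$ samples in time $2^{o(k)}$, with probability $1-\mathrm e^{-\Omega(k)}$. Theorem II.2 completes the proof. ∎

The next result shows that neither the degree condition nor the order of the exponent can be improved for all graphs. In particular, it gives a polynomial-time decoder when $d=\Theta(\ln n)$.

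**Proposition V.6.** *Let $\Gamma$ be a disjoint union of complete bipartite graphs, each with $d$ variable nodes and $d_v$ check nodes. Let $d=\Omega(\ln n)$, let $q\le d^{O(1)}$ be prime, and let $1\le\delta\le q^{1-R}/d^2$. Then $\mathscr C(\Gamma,q)$ can be decoded on both channels in time $n2^{O(d)}$ with vanishing error probability.*

*Proof.* In each component, find a Euclidean closest point in the lattice of integer vectors that reduce to codewords. This takes time $2^{O(d)}$ [21].

The weight of a symbol with law $B_\delta$ is at least $\lceil2\delta\rceil$ with probability at most $1/2$. By log-concavity, it is at least $j\lceil2\delta\rceil$ with probability at most $2^{-j}$. Take $j$ to be a large constant multiple of $d$, and use Lemma II.1. On both channels, with high probability, all error symbols have weight $O(d\delta)$.

A decoding error then requires a nonzero codeword of some component whose entries all have weight at most $w=O(d^{3/2}\delta)$. For one component, such a codeword exists with probability at most
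$$(2w+1)^d(q-1)^{-d_v}=\big(O(d^{-1/2})\big)^d=n^{-\omega(1)}.$$
Sum over the components. ∎

### C. Lee Syndrome Decoding

The reduction also covers the problem on which Lee-metric cryptography rests. Here $\mathbf H\in\mathbb Z_q^{m\times n}$ is uniform with $m=(1-R)n$, and $\mathbf e$ is uniform of Lee weight $\delta n$. The task is to recover $\mathbf e$ from $(\mathbf H,\mathbf{He})$.

**Corollary V.7.** *Let $q\le n^{O(1)}$ be prime, and let $\delta\ge n^\gamma$ for a fixed $\gamma>0$. A polynomial-time algorithm for this task with success probability $n^{-O(1)}$ gives the conclusion of Theorem V.2 in dimension $k=\lfloor c\min(n,\delta^2)\rfloor$.*

*Proof.* Only Lemma IV.2 has to be replaced. We have $|K|\le Rn/4$ except with probability $\mathrm e^{-Rn/24}$. Choose $\mathbf H$ uniformly subject to $\mathbf{HG}=\mathbf0$, and define $\pi$ as before, now with uniform $\mathbf H$.

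If $\mathbf G$ has rank $k$, then $Q(\mathbf G,\mathbf H)=P(\mathbf G)P(\mathbf H)q^{km}\ge\pi(\mathbf G,\mathbf H)$. Under $\pi$, the columns of $\mathbf G$ are uniform in a space of dimension at least $3Rn/4$. They are dependent with probability at most $q^{k-3Rn/4}$, which therefore bounds the distance between $Q$ and $\pi$. The proofs of part 1 of Theorem IV.3 and of Theorem V.2 now apply. ∎

## VI. Conclusions

For large prime moduli of polynomial size and superlogarithmic degrees, random unit labels make every regular Tanner graph a good code for both Lee channels. The same randomness lets an LWE instance be hidden in the labels. In the ranges of Theorems V.2 and V.5, the gap between efficient decoding and ML decoding therefore persists for every decoder and every regular graph, unless worst-case lattice problems are much easier than believed.

The hardness results do not cover the fixed degrees and small moduli simulated in [5], nor powers of two. They also leave out noise levels that stay bounded as $n$ grows. Proposition V.6 shows that a hardness proof at logarithmic degree must use a property of the graph beyond regularity, such as expansion.
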